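# Sharp non-asymptotic superlinear convergence of Nesterov accelerated BFGS for arbitrary momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nesterov accelerated BFGS method (NA-BFGS) near the minimizer of a strongly convex function on $\mathbb R^d$ whose Hessian is Lipschitz continuous at that point. Sahu and Pattanaik bounded the relative distance to the minimizer by $(1/k)^{k/4}$ for a small, geometrically decaying momentum. Under their conditions on the initial point and matrix, we prove the bound $(24\sqrt d/k)^k$ for every momentum sequence in $[-1,1]$, after $O(d\ln^2(2d))$ iterations. In each dimension $d\ge2$ this is optimal up to the constant in the base. For constant positive momentum, and for their geometric momentum, we obtain the faster rate $\exp(-\Omega(k^2))$. Momentum of order $k^{-a}$ shows a transition: the rate is $\exp(-\Omega(k^2/d))$ for $0\le a<1$, but the worst case is $k^{-(a+o(1))k}$ for $a>1$. Finally, a parameter-free momentum rule gives an explicit doubly exponential rate using gradients only.

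**Keywords:** Nesterov accelerated BFGS, Momentum, Superlinear convergence, Lower bound, Local convergence, Non-asymptotic

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is strongly convex and twice continuously differentiable, with minimizer $x_*$. All rates below refer to the distance to $x_*$. The corresponding rates for function values are their squares.

Quasi-Newton methods need only gradients and $O(d^2)$ further operations per iteration, yet they converge superlinearly [1]. Explicit rates are more recent. For classical BFGS, Rodomanov and Nesterov [2] and Jin and Mokhtari [3] proved local bounds of the form $(K/k)^{k/2}$. Global bounds of the same form hold with a line search [4].

Faster explicit rates have been obtained by using the Hessian. Greedy and random updates reach $\exp(-\Omega(k^2/d))$ [5]. Kumada, Marumo and Takeda [6] obtain this rate globally, and a doubly exponential rate when exact eigenpairs are available. Asymptotic $d$-step quadratic convergence is classical for exact or asymptotically exact line searches [7, 8].

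NA-BFGS takes the quasi-Newton step from an extrapolated point. It was introduced for training neural networks [9]. The closest work to ours is that of Sahu and Pattanaik [10], whose Theorem 2 gives a rate of the form $(1/k)^{k/4}$. Their momentum must decay geometrically from a value that depends on the condition number and on the unknown initial error. Their result does not cover constant momentum, and its rate is slower than the one known without momentum.

We improve that theorem in three ways, with no stronger assumption on the function or the initial data.

1. **Arbitrary momentum.** Every momentum sequence in $[-1,1]$ gives the rate $(24\sqrt d/k)^k$ (Theorem 2). The exponent is four times that of [10] and twice that of [2–4]. It cannot be increased (Corollary 8.1).
2. **Standard momentum schedules.** Constant momentum and the schedule of [10] give $\exp(-\Omega(k^2))$ (Corollaries 7.1 and 7.2). The slow runs occur at intermediate momentum, where the extrapolation nearly cancels the current error.
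3. **A new momentum rule.** A momentum computed from available gradients gives an explicit doubly exponential rate (Theorem 5).

The basic estimates follow the Frobenius-norm analysis of [1, 3]. The faster rates use a trace and a regularized log-determinant of the *error* of the inverse Hessian approximation. Trace and determinant potentials for the approximation itself are due to Byrd and Nocedal [11]. Related ideas for Broyden's method are Gay's rank argument [12] and Griewank's use of the singular values of the initial error [13].

Sections 2–4 give the notation, the method and the assumptions. Section 5 contains three lemmas, and Section 6 proves linear convergence. Section 7 proves the superlinear rates, Section 8 the lower bounds, and Section 9 the doubly exponential rate.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants, which may differ between statements. Constants in $O(\cdot)$ are also absolute.

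Let $H=\nabla^2f(x_*)$. For the sequences of Section 3 and the constants $m,M$ of Section 4, put
$$\sigma_k=\frac{M}{m^{3/2}}\|H^{1/2}(x_k-x_*)\|,\qquad q_k=\frac{M}{m^{3/2}}\|H^{1/2}(z_k-x_*)\|,\qquad \theta_k=\frac{\sigma_{k+1}}{q_k},\tag{2}$$
$$\hat B_k=H^{-1/2}W_k^{-1}H^{-1/2},\qquad E_k=\hat B_k^{-1}-I.\tag{3}$$
We set $\sigma_k=0$ for $k<0$.

Given a threshold $t>0$ and a $d\times d$ matrix $X$, define
$$K_X=I+t^{-2}XX^T,\qquad \Phi(X)=\ln\det K_X,\qquad |x|_X=(x^TK_X^{-1}x)^{1/2}.\tag{4}$$
The formula for the least-norm solution of a linear system gives
$$|x|_X^2=\min\{\|a\|^2+t^2\|b\|^2:\ x=a+Xb\}.\tag{5}$$
In particular, $|x|_X\le\|x\|$ and $|Xb|_X\le t\|b\|$.

## 3 Nesterov accelerated BFGS

**Algorithm 1** NA-BFGS [9, 10] with momentum sequence $(\mu_k)$

**Require:** $x_0\in\mathbb R^d$ and $W_0\succ0$. Put $x_{-1}=x_0$ and $\mu_0=0$. For $k=0,1,\dots$:

1. Compute
$$z_k=x_k+\mu_k(x_k-x_{k-1}),\qquad x_{k+1}=z_k-W_k\nabla f(z_k).\tag{6}$$
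2. With $s_k=x_{k+1}-z_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(z_k)$, update
$$W_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)^TW_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{7}$$

If $s_k=0$, then $z_k=x_{k+1}=x_*$, and we put $W_{k+1}=W_k$. Our estimates hold along each run, so $\mu_k$ may depend on the iterates in any way.

The schedule of [10, Algorithm 2] satisfies, for some $\rho\in(0,1)$,
$$0\le\mu_k\le\tfrac14\sigma_0(1-\rho)\rho^k.\tag{8}$$

## 4 Assumptions

The following assumptions hold throughout.

1. The function $f$ is $C^2$, and $\nabla^2f(x)\succeq mI$ for all $x$, where $m>0$.
2. For some $M>0$,
$$\|\nabla^2f(x)-\nabla^2f(x_*)\|\le M\|x-x_*\|\qquad\forall x\in\mathbb R^d.\tag{9}$$
3. The initial data satisfy
$$0<\sigma_0\le\epsilon\le\tfrac1{100},\qquad\|\hat B_0-I\|_F\le\delta,\qquad4\delta+18\epsilon\le1.\tag{10}$$

**Remark 1.** Condition (10) covers all initial data allowed in [10, Theorem 2]. Indeed, conditions (30) and (31) there imply $\delta<1/4$ and
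$$9\epsilon\le\frac{\delta(1-4\delta)}{1-2\delta}\le\min\Big\{0.09,\ \frac{1-4\delta}2\Big\}.$$
No Lipschitz constant of the gradient is needed here.

Algorithm 1 is invariant under the substitutions
$$x\mapsto Mm^{-3/2}H^{1/2}(x-x_*),\qquad f\mapsto M^2m^{-3}(f-f(x_*)),\qquad W\mapsto H^{1/2}WH^{1/2}.$$
All proofs use these coordinates. Thus $x_*=0$, $\sigma_k=\|x_k\|$, $q_k=\|z_k\|$, $E_k=W_k-I$ and $\|\nabla^2f(x)-I\|\le\|x\|$. Integration along a segment gives
$$\|\nabla f(x)-\nabla f(x')-(x-x')\|\le\tfrac12(\|x\|+\|x'\|)\|x-x'\|.\tag{11}$$
Also $|f(x)-\frac12\|x\|^2|\le\frac16\|x\|^3$. Theorem 1 will show that $\sigma_k\le1/100$, so every bound on the distance transfers to function values through
$$\frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le1.01\Big(\frac{\sigma_k}{\sigma_0}\Big)^2.\tag{12}$$

In these coordinates we put
$$u_k=\frac{s_k}{\|s_k\|},\qquad P_k=I-u_ku_k^T,\qquad\beta_k=\frac{s_k^Ty_k}{\|s_k\|^2}.$$
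If $s_k=0$, we put $u_k=0$, $\theta_k=0$ and $\beta_k=1$.

## 5 Important Lemmas

**Lemma 1.** *Suppose that $\|E_k\|\le1/3$ and $q_k\le0.03$. Then*
$$\|x_{k+1}+E_kz_k\|\le\tfrac23q_k^2,\qquad\theta_k\le2.03\|E_ku_k\|+\tfrac12q_k.\tag{13}$$
*If also $\theta_k\le1/3$, then*
$$\tfrac23q_k\le\|s_k\|\le\tfrac43q_k,\qquad|\beta_k-1|\le\tfrac23q_k,\tag{14}$$
$$E_{k+1}=P_kE_kP_k+R_k,\qquad P_kR_kP_k=0,\qquad\|R_k\|_F\le\tfrac32q_k.\tag{15}$$

*Proof.* The case $s_k=0$ is trivial. Otherwise, drop the index $k$. By (11), $\nabla f(z)=z+h$ with $\|h\|\le q^2/2$. Hence $x_{k+1}=-Ez-Wh$. Substituting $z=x_{k+1}-s$ gives $x_{k+1}=W^{-1}Es-h$. Now (13) follows from $\|W\|\le4/3$, $\|W^{-1}\|\le3/2$ and $\|s\|\le\frac43(1.015)q$.

Let $\theta\le1/3$ and $\tau=\frac23q\le0.02$. By (11), $\|y-s\|\le\tau\|s\|$. This and the triangle inequality give (14).

Put $w=Py/(\beta\|s\|)$. Then $\|w\|\le\tau/0.98$ and $I-ys^T/(s^Ty)=P-wu^T$. Expanding (7) gives $E_{k+1}=PEP+R$, where
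$$R=-PWwu^T-uw^TWP+(w^TWw+\beta^{-1}-1)uu^T.$$
Thus $PRP=0$ and $\|R\|_F^2\le2(1.37\tau)^2+(1.05\tau)^2\le\frac94q^2$. □

**Lemma 2.** *Let $F$ be symmetric and $u$ a unit vector. Put $P=I-uu^T$, $F_+=PFP$ and $\Delta=\Phi(F)-\Phi(F_+)$. Then $\Delta\ge0$ and, for all $x$,*
$$|u|_F\ge e^{-\Delta/2},\qquad|Px|_{F_+}\le e^{\Delta/2}|x|_F,\qquad|u^Tx|\le|x|_F+\sqrt\Delta\,\|x\|.\tag{16}$$
*If $\Delta\le1$, then*
$$|x|_{F_+}\le3|x|_F+\sqrt\Delta\,\|x\|.\tag{17}$$

*Proof.* We have $K_{F_+}\preceq K_{PF}=uu^T+PK_FP$. Cramer's rule, in an orthonormal basis containing $u$, gives
$$\det K_{F_+}\le\det K_{PF}=|u|_F^2\det K_F\le\det K_F.$$
This proves $\Delta\ge0$ and the first inequality.

The eigenvalues of $K_{F_+}^{-1}K_{PF}$ are at least one, and their product is at most $e^\Delta$. Hence $K_{PF}\preceq e^\Delta K_{F_+}$. By (5), $|Px|_{PF}\le|x|_F$. These two facts give the second inequality.

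For the third, write $u^Tx=u^TK_F^{-1}x+u^T(I-K_F^{-1})x$. Apply the Cauchy–Schwarz inequality to each term, using $0\preceq K_F^{-1}\preceq I$ and $u^T(I-K_F^{-1})u\le1-e^{-\Delta}\le\Delta$.

Finally, $|x|_{F_+}\le|Px|_{F_+}+|u^Tx|$ and $1+e^{1/2}<3$ give (17). □

**Lemma 3.** *Let $0<\omega\le1$, $0\le i<k$ and $a_j,\kappa_j\ge0$, with $a_j=0$ for $j<0$. Suppose that $a_j\le\max(a_{j-1},a_{j-2})$ for $i<j\le k$. Suppose also that all but at most $N$ of these indices satisfy*
$$a_j\le\kappa_ja_{j-1}+\omega^7\max_{1\le l\le7}a_{j-l}.\tag{18}$$
*Then*
$$a_k\le\omega^{-2N}\Big(\max_{j\le i}a_j\Big)\prod_{j=i+1}^k(\omega+\kappa_j).$$

*Proof.* Put $Z_j=\max_{0\le l\le6}\omega^la_{j-l}$, so that $Z_j\le\max(a_j,\omega Z_{j-1})$. If (18) holds, then $Z_j\le(\omega+\kappa_j)Z_{j-1}$. At any other index, $Z_j\le\omega^{-1}Z_{j-1}\le\omega^{-2}(\omega+\kappa_j)Z_{j-1}$. Multiply these inequalities. □

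## 6 Linear Convergence of Nesterov Accelerated BFGS

Define
$$V_k=\sigma_k+\tfrac13|\mu_k|\sigma_{k-1},\qquad\Theta=\min\{\tfrac34,\ 3\delta+32\epsilon\}.$$
If $|\mu_k|\le1$, then (6) gives $q_k\le2\sigma_k+|\mu_k|\sigma_{k-1}\le3V_k$.

**Theorem 1.** *Let $|\mu_k|\le1$ for all $k$. Then*
$$\|E_k\|_F\le\tfrac13,\qquad\theta_k\le\tfrac13,\qquad\sum_{j\ge0}\theta_j^2\le\Theta^2.\tag{19}$$
*Moreover, $(V_k)$ is nonincreasing, and*
$$V_k\le0.91^k\sigma_0\qquad\forall k\ge7.\tag{20}$$

*Proof.* We have $\|E_0\|_F\le\delta/(1-\delta)\le\frac43\delta\le\frac13-6\epsilon$. We prove by induction on $k$ that
$$\|E_j\|_F\le\tfrac13-2\epsilon\quad(j\le k),\qquad\sum_{j\le k}q_j^2\le81\epsilon^2.$$
This holds for $k=0$. Assume it for $k$.

If $j\le k$ and $V_j\le\epsilon$, then $q_j\le3\epsilon$, and the first inequality in (13) gives $\theta_j\le1/3$. Consequently
$$V_{j+1}\le\theta_j(2\sigma_j+|\mu_j|\sigma_{j-1})+\tfrac13\sigma_j\le(2\theta_j+\tfrac13)V_j\le V_j.$$
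Since $V_0\le\epsilon$, these inequalities hold for every $j\le k$.

The two terms in (15) are orthogonal in the Frobenius inner product. Therefore
$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\|E_ju_j\|^2+\tfrac94q_j^2.$$
Summing, and using $\epsilon\le1/100$, we get
$$\|E_{k+1}\|_F^2+\sum_{j\le k}\|E_ju_j\|^2\le\|E_0\|_F^2+(13.5\epsilon)^2\le(\tfrac13-2\epsilon)^2.$$
The second inequality in (13) now gives
$$\Big(\sum_{j\le k}\theta_j^2\Big)^{1/2}\le2.03\min\{\tfrac13,\ \tfrac43\delta+13.5\epsilon\}+4.5\epsilon\le\Theta.$$

By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,
$$V_j\le\Big(\frac13+\frac3{2\sqrt j}\Big)^j\sigma_0\qquad(1\le j\le k+1).$$
For $j\ge7$ the base is below $0.91$. Hence
$$\sum_{j\le k+1}q_j^2\le9\epsilon^2\Big(7+\sum_{j\ge7}0.91^{2j}\Big)\le81\epsilon^2.$$
This closes the induction and proves all the claims. □

## 7 Superlinear Convergence of Nesterov Accelerated BFGS

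Throughout this section $|\mu_j|\le1$. We first separate the projections in (15) from the remainders. Fix $t\in(0,1/3]$ and an index $j_0$ such that
$$2\sum_{j\ge j_0}q_j\le t.\tag{21}$$
For $j\ge j_0$, define
$$F_{j_0}=E_{j_0},\qquad F_{j+1}=P_jF_jP_j,\qquad\Delta_j=\Phi(F_j)-\Phi(F_{j+1}),\qquad|\cdot|_j=|\cdot|_{F_j}.$$
By (15), $\|E_j-F_j\|\le\frac32\sum_{i=j_0}^{j-1}q_i$. Hence (13) and (5) give
$$\|x_{j+1}+F_jz_j\|\le tq_j,\qquad|x_{j+1}|_j\le2tq_j.\tag{22}$$
The numbers $\Delta_j$ are nonnegative, and
$$\sum_{j\ge j_0}\Delta_j\le d\ln\Big(1+\frac1{9t^2}\Big)\le2d\ln\frac1{2t}.\tag{23}$$
Finally, (14), the first inequality in (16), and (22) yield
$$q_j\le\tfrac32e^{\Delta_j/2}|s_j|_j\le\tfrac32e^{\Delta_j/2}\big(|z_j|_j+2tq_j\big).\tag{24}$$

The next lemma is the main step. Up to an error proportional to $t$, it removes the dependence of $q_j$ on $q_{j-2}$, whatever the momentum is.

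**Lemma 4.** *For each $t\in(0,1/40]$ there are numbers $\gamma_j,\eta_j\ge0$ with*
$$\sum_j\gamma_j\le22\sqrt d,\qquad\sum_j\eta_j^2=O\big(d\ln(1/t)\big),$$
*such that all but $O(d\ln(1/t))$ indices $j\ge2$ satisfy*
$$\eta_j\le\tfrac12,\qquad q_j\le\min(\gamma_jq_{j-1},\ \eta_j\sigma_j)+160\,t\max(q_{j-1},q_{j-2}).\tag{25}$$

*Proof.* By (20), we can choose $j_0=O(\ln(1/t))$ in (21). Put $\gamma_j=\eta_j=0$ for $j<j_0+2$, and count these indices as exceptions. For the other indices put
$$D_j=(\Delta_{j-2}+\Delta_{j-1}+\Delta_j)^{1/2},\qquad\eta_j=64D_j.$$
By (23), $\sum\eta_j^2=O(d\ln(1/t))$. Thus only $O(d\ln(1/t))$ indices have $\eta_j>1/2$. Fix $j\ge j_0+2$ with $D_j\le1/128$, and write $\bar q=\max(q_{j-1},q_{j-2})$.

*Step 1: reduction to one scalar.* Let
$$w=F_{j-2}P_{j-2}z_{j-1},\qquad\chi=u_{j-2}^Tw.$$
Then $w=F_{j-1}z_{j-1}+\chi u_{j-2}$. By (5) and (22),
$$|w|_{j-2}\le t\bar q,\qquad\|x_j+w-\chi u_{j-2}\|\le t\bar q.\tag{26}$$
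Therefore $|x_j|_{j-2}\le|\chi|+2t\bar q$. Also $|x_{j-1}|_{j-2}\le2t\bar q$ by (22). Since $z_j=(1+\mu_j)x_j-\mu_jx_{j-1}$, it follows that
$$|z_j|_{j-2}\le2|\chi|+6t\bar q.$$

Two applications of (17) give $|z_j|_j\le9|z_j|_{j-2}+4D_jq_j$. Then (24) gives
$$q_j\le1.51\Big(9|z_j|_{j-2}+\big(\tfrac1{32}+\tfrac1{20}\big)q_j\Big).$$
Rearranging,
$$q_j\le16|z_j|_{j-2}\le32|\chi|+96t\bar q.\tag{27}$$

*Step 2: the bound involving $\eta_j$.* By the third inequality in (16) and by (26),
$$|\chi|\le t\bar q+D_j\|w\|\le t\bar q+D_j(\sigma_j+|\chi|+t\bar q).$$
So $|\chi|\le2D_j\sigma_j+2t\bar q$, and (27) gives $q_j\le\eta_j\sigma_j+160t\bar q$.

*Step 3: the bound involving $\gamma_j$.* Put $G_{j_0}=(E_{j_0}^2)^{1/2}$ and $G_{i+1}=P_iG_iP_i$. By induction,
$$-G_i\preceq F_i\preceq G_i\preceq\tfrac13I.$$
Define the seminorm $[x]_i=(x^TG_ix)^{1/2}$ and the numbers $g_i=[u_i]_i^2$. Since $g_i=\operatorname{tr}G_i-\operatorname{tr}G_{i+1}$, we have
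$$\sum_{i\ge j_0}g_i\le\operatorname{tr}G_{j_0}\le\sqrt d\,\|E_{j_0}\|_F\le\sqrt d/3.$$

The Cauchy–Schwarz inequality for the semidefinite forms $G_i\pm F_i$ gives $|x^TF_ix'|\le[x]_i[x']_i$. Hence
$$[F_ix]_i^2\le\tfrac13\|F_ix\|^2\le\tfrac13[F_ix]_i[x]_i,$$
so that $[F_ix]_i\le\frac13[x]_i$. Using $z_i=x_{i+1}-s_i$, (14) and (22), we obtain
$$[z_i]_i\le\tfrac13[z_i]_i+tq_i+\tfrac43\sqrt{g_i}\,q_i.$$
Thus $[z_i]_i\le(2\sqrt{g_i}+\frac32t)q_i$. Since $[P_{j-2}z_{j-1}]_{j-2}=[z_{j-1}]_{j-1}$, we conclude that
$$|\chi|\le\sqrt{g_{j-2}}\,[z_{j-1}]_{j-1}\le(g_{j-2}+g_{j-1}+2t)q_{j-1}.$$

Put $\gamma_i=32(g_{i-2}+g_{i-1})$ for all $i\ge j_0+2$. Then $\sum\gamma_i\le22\sqrt d$, and (27) gives $q_j\le\gamma_jq_{j-1}+160t\bar q$. □

**Theorem 2.** *Let the assumptions of Section 4 hold, and let $(\mu_j)$ be any momentum sequence in $[-1,1]$. For every $k\ge1$,*
$$\frac{\sigma_k}{\sigma_0}\le\Big(\frac\Theta{\sqrt k}+\frac4{3k}\sum_{j=1}^k|\mu_j|\Big)^k.\tag{28}$$
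*There is an absolute constant $C$ such that, for every $k\ge7$ with $k\ge Cd\ln^2k$,*
$$\frac{\|H^{1/2}(x_k-x_*)\|}{\|H^{1/2}(x_0-x_*)\|}\le\Big(\frac{24\sqrt d}{k}\Big)^k,\qquad\frac{f(x_k)-f(x_*)}{f(x_0)-f(x_*)}\le1.01\Big(\frac{24\sqrt d}{k}\Big)^{2k}.\tag{29}$$

*Proof.* Put $U_j=(1+|\mu_j|)\sigma_j+|\mu_j|\sigma_{j-1}$. Then $U_0=\sigma_0$ and $\sigma_j,q_j\le U_j$. Since $\theta_j\le1/3$,
$$U_{j+1}\le\big(\theta_j+\tfrac43|\mu_{j+1}|\big)U_j.$$
The arithmetic–geometric mean inequality and (19) give (28).

For (29), apply Lemma 4 with $t=\omega^7/160$, where $\omega=1/k$. For $j\ge2$,
$$q_j\le2\sigma_j+\sigma_{j-1}\le\tfrac23q_{j-1}+\tfrac13q_{j-2}.$$
So Lemma 3 applies with $a_j=q_j$, $\kappa_j=\gamma_j$, $i=1$ and $N=O(d\ln k)$. Since $q_0,q_1\le3\sigma_0$ and $\sigma_k\le q_{k-1}/3$, it gives
$$\frac{\sigma_k}{\sigma_0}\le k^{2N}\prod_{j=2}^{k-1}\Big(\frac1k+\gamma_j\Big)\le k^{2N+2}\prod_{j=1}^k\Big(\frac1k+\gamma_j\Big)\le k^{2N+2}\Big(\frac{23\sqrt d}k\Big)^k.$$
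The factor $k^{2N+2}=e^{O(d\ln^2k)}$ is at most $(24/23)^k$ when $C$ is large enough. The bound on function values follows from (12). □

We now show that the convergence is faster when the momentum is either small or large. Call $j\ge3$ *$t$-regular* if (25) holds at both $j-1$ and $j$. All but $O(d\ln(1/t))$ indices are $t$-regular.

**Lemma 5.** *Let $j$ be $t$-regular, let $\mu_j\in[0,1]$, and put $\zeta=480tV_{j-3}$. Then*
$$\sigma_j\le2\mu_j\sigma_{j-1}+2\zeta,\tag{30}$$
$$\mu_j\sigma_{j-1}\le3\sigma_j+\zeta.\tag{31}$$
*If also $\mu_j\ge6\theta_{j-1}\eta_{j-1}$, then*
$$\mu_j\sigma_{j-1}\le4\zeta,\qquad\sigma_j\le10\zeta.\tag{32}$$

*Proof.* Since $q_i\le3V_{j-3}$ for $i\ge j-3$, inequality (25) at $j$ and at $j-1$ gives
$$q_j\le\tfrac12\sigma_j+\zeta,\qquad\sigma_j=\theta_{j-1}q_{j-1}\le\theta_{j-1}\eta_{j-1}\sigma_{j-1}+\tfrac13\zeta.$$
By (6), $\sigma_j\le q_j+\mu_j\sigma_{j-1}$ and $\mu_j\sigma_{j-1}\le q_j+2\sigma_j$. The bound on $q_j$ therefore gives (30) and (31).

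Under the additional hypothesis, inserting the bound on $\sigma_j$ into (31) gives $\mu_j\sigma_{j-1}\le\frac12\mu_j\sigma_{j-1}+2\zeta$. Together with (30), this proves (32). □

**Theorem 3.** *Let $\mu_j\in[0,1]$ for all $j$. There are absolute constants $C_0,C,c>0$ with the following properties.*

*(a) For all $k\ge1$ and $\omega\in(0,1/2]$,*
$$\frac{\sigma_k}{\sigma_0}\le e^{C_0d\ln^2(1/\omega)}\prod_{j=1}^k(\omega+2\mu_j).\tag{33}$$

*(b) If $k\ge7$, $k\ge Cd\ln^2k$, and $\mu_j\ge C\sqrt{d\ln k}/k$ for $k/2<j\le k$, then*
$$\frac{\sigma_k}{\sigma_0}\le e^{-ck^2/d}.\tag{34}$$

*Proof.* (a) Take $t=\omega^7/1280$. Since $V_i\le\frac43\max(\sigma_i,\sigma_{i-1})$, inequality (30) gives (18) with $a_j=\sigma_j$ and $\kappa_j=2\mu_j$ at every $t$-regular index. Also $\sigma_j\le q_{j-1}/3\le\max(\sigma_{j-1},\sigma_{j-2})$ for all $j\ge1$. Apply Lemma 3 with $i=0$ and $N=O(d\ln(1/\omega))$.

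(b) We use two thresholds,
$$t=\frac{\omega^7}{1280},\qquad t'=(24k)^{-4},$$
where $\omega=e^{-\lambda}$ and $\lambda\ge1$ is chosen below. Let $\eta'_j$ be the numbers given by Lemma 4 for $t'$, and put $\nu=C\sqrt{d\ln k}/k$.

Call $j\in(k/2+3,k]$ *good* if

- $j-3$, $j-2$ and $j-1$ are $t$-regular,
- $j$ is $t'$-regular, and
- $6\theta_{j-1}\eta'_{j-1}\le\nu$.

By (19) and the Cauchy–Schwarz inequality, $\sum_j\theta_j\eta'_j=O(\sqrt{d\ln k})$. The number of indices in $(k/2,k]$ that are not good is therefore at most
$$C_1(d\lambda+d\ln k+k/C),$$
where $C_1\ge1$ is absolute and independent of $C$. Choose $C=24C_1$ and $\lambda=k/(Cd)\ge1$. This number is then at most $k/8$.

Let $j$ be good and put $\zeta=480tV_{j-6}$. Since $\nu\ge1/k$, inequality (31) for the threshold $t$ gives
$$\sigma_{l-1}+\zeta\le3k(\sigma_l+\zeta)\qquad(l=j-3,\ j-2,\ j-1).$$
Hence $V_{j-3}\le36k^3(\sigma_{j-1}+\zeta)$. On the other hand, (32) for the threshold $t'$ gives
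$$\sigma_{j-1}\le1920\,kt'V_{j-3},\qquad\sigma_j\le4800\,t'V_{j-3}.$$
Because $36\cdot1920\,k^4t'<1/2$, we obtain $V_{j-3}\le72k^3\zeta$. Therefore
$$\sigma_j\le4800\cdot72\,k^3t'\zeta\le\zeta\le\omega^7\max(\sigma_{j-6},\sigma_{j-7}).$$

Lemma 3, with $i=\lfloor k/2\rfloor$, $\kappa_j=0$ and $N\le k/8$, now gives $\sigma_k/\sigma_0\le\omega^{k/4}=e^{-k^2/(4Cd)}$. □

**Corollary 7.1 (Geometric momentum).** *If all $\mu_j$ lie in $[0,1]$, $k\ge7$, and $\mu_j\le\rho^j$ for $k/2<j\le k$, where $\rho\in(0,1)$, then*
$$\frac{\sigma_k}{\sigma_0}\le\exp\Big(-ck^2\min\Big\{\frac1d,\ \ln\frac1\rho\Big\}\Big).\tag{35}$$
*In particular, the algorithm of [10, Theorem 2] satisfies (35) for all $k\ge7$. It also satisfies the dimension-free bound $\sigma_k/\sigma_0\le(1/k)^{k/2}$ for all $k\ge1$.*

*Proof.* Let $\lambda=k\min\{1/(4C_0d),\frac12\ln(1/\rho)\}$. If $\lambda\ge9$, use (33) with $\omega=e^{-\lambda}$. Every factor is at most $3$, and the factors with $j>k/2$ are at most $3\omega$. Thus
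$$\sigma_k/\sigma_0\le3^ke^{-\lambda k/4}\le e^{-\lambda k/8}.$$
If $\lambda<9$, then (20) gives $\sigma_k/\sigma_0\le e^{-\lambda k/100}$. This proves (35).

Under (8) we have $\sum_j\mu_j\le1/400$, and the last claim follows from (28). □

**Corollary 7.2 (Constant and polynomial momentum).** *Let all $\mu_j$ lie in $[0,1]$, and let $A>0$.*

*(a) If $\mu_j\ge Aj^{-a}$ for $j\ge1$, where $0\le a<1$, then $\sigma_k/\sigma_0\le e^{-ck^2/d}$ whenever $k\ge7$, $k\ge Cd\ln^2k$ and $Ak^{1-a}\ge C\sqrt{d\ln k}$. The case $a=0$ covers constant momentum.*

*(b) If $\mu_j\le Aj^{-a}$ for $j\ge1$, where $a\ge1$, then for all $k\ge2$,*
$$\sigma_k/\sigma_0\le e^{C_0a^2d\ln^2k}(1+2A)^k(k!)^{-a}.$$

*Proof.* Part (a) follows from Theorem 3(b). For (b), take $\omega=k^{-a}$ in (33). □

## 8 Lower Bounds for Nesterov Accelerated BFGS

Lemma 5 leaves room for runs in which $\sigma_j/\sigma_{j-1}$ stays comparable to $\mu_j$. Such runs exist on the simplest quadratic.

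**Theorem 4.** *Let $d\ge2$ and $f(x)=\frac12\|x\|^2$. Let $(h_j)_{j\ge0}$ be positive, with $h_0=h_1$ and $\sum_jh_j^2\le1/100$. There are initial data satisfying (10), with $\delta=1/10$ and arbitrarily small $\epsilon$, and momenta $\mu_k\in(0,1)$ for $k\ge1$, such that $\sigma_2\ge h_0\sigma_0/200$ and*
$$\mu_k,\ \frac{\sigma_k}{\sigma_{k-1}}\ \in\ \big[0.08\,h_{k-1}h_{k-3},\ 0.15\,h_{k-1}h_{k-3}\big]\qquad\forall k\ge3.\tag{36}$$

*Proof.* It suffices to treat $d=2$. In higher dimensions, extend $x_0$ by zeros and $W_0$ by an identity block.

Let $\phi_k=\pm h_k$, with the signs $+,-,-,+$ repeated periodically. Then $\phi_1=-\phi_0$ and $\phi_k\phi_{k-2}<0$. Put $\psi_{-1}=0$, $\psi_k=\psi_{k-1}+\phi_k$, and
$$e_k=(\cos\psi_k,\sin\psi_k)^T,\qquad n_k=(-\sin\psi_k,\cos\psi_k)^T.$$
Thus $n_i^Te_k=\sin(\psi_k-\psi_i)$. Define
$$\lambda_0=\tfrac1{11},\qquad\lambda_{k+1}=\lambda_k\cos^2\phi_k,\qquad b_k=\frac{\lambda_k}{1-\lambda_k},\qquad p_k=e_k+b_k\sin\phi_k\,n_{k-1}.$$
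Then $0.09\le\lambda_k\le1/11$ and $0.098\le b_k\le0.1$. Any three consecutive $h_j$ sum to at most $\sqrt3/10$. Hence, whenever they are defined, the numbers
$$A_k=p_k^Te_{k-2},\qquad A'_k=p_k^Te_{k-3}$$
lie in $[0.97,1.01]$.

We construct a run in which
$$W_k=I-\lambda_kn_{k-1}n_{k-1}^T,\qquad z_k=\alpha_kp_k,\qquad\alpha_k\ne0.\tag{37}$$
For $k=0$ this defines the initial data, with $\|\hat B_0-I\|_F=1/10$ and $\alpha_0>0$ as small as desired.

If (37) holds at $k$, then $W_kp_k=e_k$, so $s_k=y_k=-\alpha_ke_k$. Therefore
$$x_{k+1}=\xi_{k+1}n_{k-1},\qquad\xi_{k+1}=\alpha_kb_k\sin\phi_k.$$
The update (7) gives $W_{k+1}=I+P_k(W_k-I)P_k=I-\lambda_{k+1}n_kn_k^T$. It remains to choose each momentum so that $z_k$ has the form (37). Write $r_k=\xi_k/\xi_{k-1}$.

For $k=1$ we need $\xi_1n_{-1}-\mu_1\alpha_0e_0=\alpha_1p_1$. Taking inner products with the basis $n_0,e_{-1}$, we find the solution
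$$\alpha_1=-\frac{\alpha_0b_0\cos\phi_0}{1+b_1},\qquad\mu_1=\frac{b_0A_1}{1+b_1}\in(0,1).$$
It gives $r_2=\lambda_1\cos\phi_0\in[0.089,0.1]$. Since $\|x_0\|\le1.01\alpha_0$ and $\xi_1=0.1\alpha_0\sin h_0$, we get $\sigma_2\ge h_0\sigma_0/200$.

Now let $k\ge2$ and suppose that $0<r_k\le0.1$. We need
$$(1+\mu_k)\xi_kn_{k-2}-\mu_k\xi_{k-1}n_{k-3}=\alpha_kp_k.$$
Inner products with the basis $e_{k-2},e_{k-3}$ turn this into
$$-\mu_k\xi_{k-1}\sin\phi_{k-2}=\alpha_kA_k,\qquad-(1+\mu_k)\xi_k\sin\phi_{k-2}=\alpha_kA'_k.$$
Choose $\mu_k$ by $\mu_k/(1+\mu_k)=r_kA_k/A'_k$, and define $\alpha_k\ne0$ by the second equation. Both equations then hold, and $0.96r_k\le\mu_k\le1.2r_k$. Since $\phi_k\phi_{k-2}<0$,
$$r_{k+1}=\frac{b_k(1+\mu_k)\sin h_k\sin h_{k-2}}{A'_k}\in[0.09\,h_kh_{k-2},\ 0.12\,h_kh_{k-2}].$$
In particular $0<r_{k+1}\le0.1$, so the induction continues. Since $\sigma_k/\sigma_{k-1}=r_k$, these bounds give (36). □

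**Corollary 8.1 (Sharpness).** *Fix $d\ge2$.*

*(a) For every $k$ as in (29), the supremum of $\sigma_k/\sigma_0$ over all runs covered by Theorem 2 satisfies*
$$\Big(\frac1{5000\,k}\Big)^k\le\sup\frac{\sigma_k}{\sigma_0}\le\Big(\frac{24\sqrt d}k\Big)^k.$$

*(b) For each $a>1$ there is a single run in which $k^a\mu_k$ stays between two positive constants and $\sigma_k/\sigma_0=k^{-(a+o(1))k}$.*

*(c) For each $\rho\in(0,1)$ there is a run with $\mu_k\le\rho^k$ for $k\ge3$ and $\sigma_k/\sigma_0=\rho^{(1/2+o(1))k^2}$. Thus the power $k^2$ in (35) cannot be increased.*

*Proof.* For (a), take $h_j=1/(20\sqrt k)$ for $j<k$, followed by a sufficiently small positive tail. Then (36) gives
$$\frac{\sigma_k}{\sigma_0}\ge\frac1{4000\sqrt k}\Big(\frac1{5000k}\Big)^{k-2}\ge\Big(\frac1{5000k}\Big)^k.$$
For (b) and (c), take $h_j=hj^{-a/2}$ and $h_j=h\rho^{j/2}$, respectively, for $j\ge1$, with $h>0$ small and $h_0=h_1$. Multiply the ratios in (36). □

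**Remark 2.** By Corollaries 7.2(a) and 8.1(b), reducing the momentum can slow the method down. Every run with momentum of order $k^{-1/2}$ converges as $\exp(-\Omega(k^2/d))$. Some runs with momentum of order $k^{-2}$ converge only as $k^{-(2+o(1))k}$.

## 9 Doubly Exponential Convergence of Nesterov Accelerated BFGS

The momentum can also be chosen to speed up the decrease of $\Phi$.

**Algorithm 2** NA-BFGS with secant momentum

Run Algorithm 1 with
$$\mu_k=\begin{cases}-\dfrac{s_{k-1}^T\nabla f(x_k)}{s_{k-1}^Ty_{k-1}},&k\text{ odd and }s_{k-1}\ne0,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{38}$$

This rule has no parameters and is invariant under the substitutions of Section 4. It may give a negative momentum. Two iterations use three gradient evaluations.

On a quadratic, (38) makes every second extrapolation an exact line minimization. That line minimizations need not be consecutive to give termination on quadratics goes back to Powell [14]. The next theorem is an explicit estimate for general $f$.

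**Theorem 5.** *Under the assumptions of Section 4, Algorithm 2 has $|\mu_k|<1$ for all $k$. For all integers $n\ge1$ and $k\ge0$,*
$$\sigma_k\le\frac18\,(8\sigma_0)^{(n+1)^{\lfloor k/(2d+2n)\rfloor}}.\tag{39}$$

*Proof.* First truncate (38) to $[-1,1]$, so that Theorem 1 applies. Let $j$ be even and $s_j\ne0$. By (11) and (14), the untruncated value of $\mu_{j+1}$ has modulus at most
$$\frac{1.005\,(q_j/3)}{0.98\,(2q_j/3)}<1.$$
So the truncation is never active.

For even $j$ we have $z_j=x_j$. Hence $q_j=\sigma_j$ and
$$z_{j+1}=x_{j+1}-\beta_j^{-1}u_ju_j^T\nabla f(x_{j+1}).$$
Using (11) and (14) again,
$$\|z_{j+1}-P_jx_{j+1}\|\le\frac1{0.98}\Big(\frac23q_j+\frac12\sigma_{j+1}\Big)\sigma_{j+1}\le q_j\sigma_{j+1}.\tag{40}$$
Thus $q_l\le1.01\sigma_l$ for every $l$, and consequently $q_{l+1}\le q_l/2$.

Let $j_0$ be even with $\sigma_{j_0}>0$. Then (21) holds with $t=4\sigma_{j_0}\le1/25$. For even $j\ge j_0$, combining (40), the second inequality in (16), and (22) gives
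$$|z_{j+1}|_{j+1}\le2te^{\Delta_j/2}q_j+tq_j\le3te^{\Delta_j/2}q_j.$$
Insert this into (24) at the index $j+1$, and use $2q_{j+1}\le q_j$. We obtain
$$\sigma_{j+2}\le\tfrac13q_{j+1}\le2t\,e^{(\Delta_j+\Delta_{j+1})/2}\sigma_j.$$

Multiply over $d+n$ consecutive pairs of iterations and apply (23). This gives
$$\sigma_{j_0+2d+2n}\le(2t)^{d+n}(2t)^{-d}\sigma_{j_0},\qquad\text{that is,}\qquad8\sigma_{j_0+2d+2n}\le(8\sigma_{j_0})^{n+1}.$$

For every even $j_0$ and $k\ge j_0$ we also have $\sigma_k\le V_{j_0}=\sigma_{j_0}$. This covers the case $\sigma_{j_0}=0$ and the indices between multiples of $2d+2n$. Iterating from $j_0=0$ proves (39). □

**Remark 3.** With $n=\lceil d/\ln d\rceil$, the bound (39) gives R-order at least $1+(1-o(1))\frac{\ln d}{2d}$ as $d\to\infty$. For comparison, $d$-step quadratic convergence gives $1+O(1/d)$. The method of [6] has order $1+(1+o(1))\frac{\ln d}d$ and converges globally, but it needs exact generalized eigenpairs of the Hessian. Algorithm 2 uses only gradients, and our result for it is local.

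## 10 Conclusion

Under the initial conditions of [10], NA-BFGS converges superlinearly for every momentum sequence in $[-1,1]$. In each fixed dimension $d\ge2$, its worst-case relative error is $k^{-k}$ up to a factor exponential in $k$. Constant and geometric momentum give $\exp(-\Omega(k^2))$, and secant momentum gives a doubly exponential rate.

All the results are local, and the absolute constants in (29) and (33)–(35) have not been optimized. We have not determined whether the factor $\sqrt d$ in (29) is necessary, whether (34) is sharp for constant momentum, or what the exact rate is for momentum of order $1/k$.

## References

[1] Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)

[2] Rodomanov, A., Nesterov, Y.: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. **188**, 744–769 (2021)

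[3] Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program. **200**, 425–473 (2023)

[4] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. Adv. Neural Inf. Process. Syst. **37**, 16810–16851 (2024)

[5] Lin, D., Ye, H., Zhang, Z.: Explicit convergence rates of greedy and random quasi-Newton methods. arXiv:2104.08764

[6] Kumada, J., Marumo, N., Takeda, A.: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875

[7] Burmeister, W.: Die Konvergenzordnung des Fletcher–Powell-Algorithmus. Z. Angew. Math. Mech. **53** (1973)

[8] Baptist, P., Stoer, J.: On the relation between quadratic termination and convergence properties of minimization algorithms. Part II. Numer. Math. **28**, 367–391 (1977)

[9] Ninomiya, H.: Neural network training based on quasi-Newton method using Nesterov's accelerated gradient. IEEE Region 10 Conference (TENCON), 51–54 (2016)

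[10] Sahu, M.K., Pattanaik, S.R.: Non-asymptotic superlinear convergence of Nesterov accelerated BFGS. Preprint

[11] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

[12] Gay, D.M.: Some convergence properties of Broyden's method. SIAM J. Numer. Anal. **16**, 623–630 (1979)

[13] Griewank, A.: The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. **24**, 684–705 (1987)

[14] Powell, M.J.D.: Quadratic termination properties of minimization algorithms I. J. Inst. Math. Appl. **10**, 333–342 (1972)
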